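# Superiorization can be polynomially faster than feasibility seeking, with application to exact image reconstruction from few random views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block-iterative projection methods for reconstructing an $N\times N$ image from strip integrals of unit width, taken in $p\le N$ views with uniformly random directions and detector offsets. We prove that total variation subgradient perturbations, of slowly and geometrically decreasing size, make such a method converge linearly to the image itself. This holds with high probability once $p$ exceeds a quantity that measures how many edge pixels line up. For piecewise constant phantoms whose edges have nonvanishing curvature, with corners and junctions allowed, $p=N^\alpha$ views suffice for any $1/2<\alpha<1$, and each digit of accuracy costs at most $N^{2-\alpha}$ sweeps, up to logarithms. We also prove a lower bound for the unperturbed method with arbitrary diagonal weights and the usual range of relaxation parameters. If $\log N$ faint one-pixel spots are added at random to any phantom, then with high probability that method needs $N^{8(1-\alpha)-o(1)}$ sweeps to bring the residual below $N^{-7}$. For $1/2<\alpha<6/7$ and at this tolerance, the superiorized method is therefore faster by a power of $N$ than the method it perturbs.

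**Keywords:** image reconstruction from projections; block-iterative algorithms; superiorization; total variation; exact recovery

## 1. Introduction

Superiorization inserts summable perturbations into a feasibility-seeking algorithm in order to lower a functional such as total variation (TV) [12, 17]. It is normally presented as a compromise, in which one gives up optimality to keep the cost near that of feasibility seeking. An experiment of Nikazad, Davidi and Herman [17, Table 2] suggests that more may be true. With 82 views of a head phantom, their unperturbed algorithm took 113.64 minutes to satisfy the equations to a given tolerance. With TV perturbations it took 3.30 minutes and produced a much better image.

Consider a linear system $Ax=b$ split into blocks $A_tx=b^t$, $1\le t\le p$, one for each view. Given positive definite matrices $W_t$, which include the relaxation parameters, let

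$$U_tx=x+A_t^TW_t(b^t-A_tx),\qquad \mathbf U=U_p\cdots U_1,\qquad \mathbf S=U_1\cdots U_pU_p\cdots U_1. \tag{1}$$

We write $\mathbf O$ for either $\mathbf U$ or $\mathbf S$ and call one application of it a *sweep*. It is shown in [17] that, for suitable relaxation parameters, the iteration

$$x^{k+1}=\mathbf O(x^k+\beta_kv^k) \tag{2}$$

converges whenever the $v^k$ are bounded and the $\beta_k\ge0$ are summable. The process is stopped when the proximity $Pr(x)=\|Ax-b\|$ falls below a tolerance. That result does not identify the solution reached or the time needed to reach it.

The question addressed here is whether, for a matrix of computerized tomography (CT), summable TV perturbations can be proved both to find the phantom and to shorten the computation. We answer it positively for the pixel basis, strip integrals and random views. Take about $N^{1/2}$ views of an $N\times N$ phantom with curved edges and a few faint random spots. The perturbed method then reaches any fixed inverse-polynomial accuracy in about $N^{3/2}$ sweeps, whereas the unperturbed method needs about $N^4$ sweeps or more to reach $Pr<N^{-7}$.

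The cause of the delay is explicit. Projections in different directions are linked by the Helgason–Ludwig moment conditions [16]. Detectors of finite width turn one of these exact dependencies into a near dependency. The row space of $A$ consequently contains a moiré pattern that the views barely see, and the unperturbed method resolves it very slowly. The perturbed method is governed by a different inequality, in which TV controls the components that the data do not.

Earlier guarantees for superiorization, such as [2], give conditions for comparing the functional values of the perturbed and unperturbed methods. Perturbations designed specifically to gain speed were tested in [3]. Linear convergence of geometric subgradient steps at a sharp minimum goes back to Goffin [10], and the connection between sharpness and sparse recovery is developed in [19]. The main work below is to establish such sharpness for a CT matrix, and to prove the lower bound.

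To our knowledge, even the recovery part of our result was not available for this matrix. The theorem of Candès, Romberg and Tao [7] concerns isolated random Fourier samples. TV recovery in CT has been examined through numerical uniqueness tests [14] and phase transitions in discrete tomography [9]. Holler and Wirth [13] treat axis-parallel edges and Fourier data, and the analysis in [8] assumes a source condition. Alberti et al. [1] prove recovery from a number of random views proportional, up to logarithms, to the wavelet sparsity. For an image with curved edges of length comparable to $N$, their condition asks for at least of order $N$ views.

We use several ideas from elsewhere. The independent batches in Lemma 6 are the golfing scheme of Gross [11], see also [6]. Counting support points along lines appears in the block-sampling theory of [4]. Lemma 4 uses variable-density frequency sampling as in [15], and the logarithmic comparison in Lemma 3 is related to [18].

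The paper is organized as follows. Section 2 states and proves the two main theorems. Section 3 extends the convergence result to the normalized perturbations used in [17]. Section 4 derives the speed-up for phantoms with curved edges, and Section 5 gives conclusions and limitations.

## 2. Perturbed and unperturbed block iterations

An *image* is a vector $x$ indexed by $\Omega=\{1,\dots,N\}^2$ and extended by zero to $\mathbb Z^2$. Pixel $j$ is the unit square centered at $j$, and $\tilde x$ is the function equal to $x(j)$ on pixel $j$. The gradient

$$\nabla x(j)=\big(x(j+(1,0))-x(j),\;x(j+(0,1))-x(j)\big)$$

is supported in $\Omega^+=\{0,\dots,N\}^2$. For a vector field $g$ we put $\|g\|_1=\sum_j|g(j)|$ and $\|g\|_\infty=\max_j|g(j)|$, where $|\cdot|$ is Euclidean length. Norms without a subscript are Euclidean or operator norms. We define $TV(x)=\|\nabla x\|_1$. Every subgradient of $TV$ has the form $\nabla^T\sigma$ with $\|\sigma\|_\infty\le1$, and so has norm at most $4N$.

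View $t$ has an angle $\theta_t$ uniform on $[0,\pi)$ and an offset $\tau_t$ uniform on $[0,1)$, all these variables being independent. Let $e_t=(\cos\theta_t,\sin\theta_t)$. The entries of $A_tx$ are the integrals of $\tilde x$ over the strips

$$\{\zeta\in\mathbb R^2:|\zeta\cdot e_t-u|\le1/2\},\qquad u\in\tau_t+\mathbb Z.$$

Zero rows are discarded, which leaves at most $2N$ rows for $N\ge4$. The row sums are at most $2N$ and the column sums are 1, so $\|A_t\|^2\le2N$.

Fix $0<\varepsilon_0<1$ and write $H_t=A_t^TW_tA_t$. We assume throughout that

$$W_t\text{ is diagonal with entries at least }\frac{\varepsilon_0}{2N},\qquad \|H_t\|\le2-\varepsilon_0. \tag{3}$$

This includes the choice $W_t=\lambda_t\,\mathrm{diag}(\|a^i\|^{-2})$ of [17], where the $a^i$ are the rows of $A_t$, with the whole range of $\lambda_t$ allowed there.

The *edge set* $\Gamma$ of an image $f$ is the support of $\nabla f$. We say that $f$ has *edge bounds* $L,J\ge1$ if every strip of width 1, in any direction, contains at most $L$ points of $\Gamma$, and

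$$\sum_{i\in\Gamma}\frac1{1+|i-j|}\le J\qquad\text{for all }j\in\mathbb Z^2 .$$

In particular, $|\Gamma|\le3NJ$. For curved edges one can take $L$ of order $\sqrt N$ and $J$ of order $\log N$; see Section 4.

**Theorem 1**—*There is a constant $C$, depending only on $\varepsilon_0$, with the following property. Let $N\ge C$, let $f$ be a fixed image with edge bounds $L,J$, and suppose that $CLJ\log^3N\le p\le N$. Put*

$$K_0=CJ^5N^3p^{-1}\log^7N .$$

*Then, with probability at least $1-1/N$, the following statements hold.*

*(i) The image $f$ is the only minimizer of $TV$ subject to $Ax=Af$.*

*(ii) Let $b=Af$, $\beta_0\ge\|x^0-f\|$ and $1-1/K_0\le\gamma<1$. The sequence (2) with $\beta_k=\beta_0\gamma^k$ and $v^k=-s^k/(4N)$, where $s^k$ is any subgradient of $TV$ at $x^k$, satisfies*

$$\|x^k-f\|\le\frac{\beta_0\gamma^k}{1-\gamma}\qquad\text{for all }k. \tag{4}$$

*(iii) For any other $b$, consistent or not, the same iteration satisfies the bound in (4) as long as $\beta_k\ge2\sqrt{K_0}\,\|\mathbf Of-f\|$.*

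*If also $p\ge LJN^\delta$ for some $\delta>0$, and $C$ is allowed to depend on $\delta$, these statements hold with*

$$K_0=CJ^{4+6/\delta}N^2p^{-1}\log^7N. \tag{5}$$

The unperturbed method can be fast for special data, for example $f=x^0$. We exclude these by a small random change. *Adding spots* to an image means choosing $\lceil\log N\rceil$ pixels uniformly at random and adding to each a number uniform on $[0,1/N]$. These choices are independent of each other and of the views.

**Theorem 2**—*Fix $1/2\le\alpha<1$ and $\delta>0$, and let $p=\lceil N^\alpha\rceil$. For each $N$, let $f_0$ and $x^0$ be arbitrary fixed images, and let the weights be any function of the views that satisfies (3). Obtain $f$ by adding spots to $f_0$, and let $b=Af$. With probability tending to 1 as $N\to\infty$, the unperturbed iterates $x^{k+1}=\mathbf Ox^k$ satisfy*

$$Pr(x^k)\ge N^{-7}\qquad\text{for all }k\le N^{8(1-\alpha)-\delta}.$$

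The proofs use five lemmas, for which we now collect notation. We always take $N$ sufficiently large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\varepsilon_0$ and, where they occur, on $\alpha$ and $\delta$.

Let $Q$ be the linear part of $\mathbf O$, which is a product of matrices $I-H_t$. By (3),

$$\|h\|^2-\|(I-H_t)h\|^2\ \ge\ \varepsilon_0\langle h,H_th\rangle\ \ge\ \tfrac12\varepsilon_0\|H_th\|^2. \tag{6}$$

Hence $[h]=(\|h\|^2-\|Qh\|^2)^{1/2}$ is a seminorm, and $[h]\le\|h\|$.

For an image $h$, let $y_t(u)$ be the integral of $\tilde h$ over the strip at $u\in\mathbb R$, and let $z_t(u)=y_t(u+1)-y_t(u)$. When $z_t$ is used as a vector, it is indexed by $\tau_t+\mathbb Z$. Write $\hat h(\xi)=\sum_jh(j)\exp(-2\pi\mathrm i\,j\cdot\xi)$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. The projection-slice theorem gives

$$\hat y_t(\omega)=\Phi(\omega e_t)\,\hat h(\omega e_t),\qquad \Phi(\xi)=\operatorname{sinc}|\xi|\,\operatorname{sinc}\xi_1\,\operatorname{sinc}\xi_2. \tag{7}$$

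The function $\Phi$ is smooth, and it is positive for $|\xi|<1$.

Integration by parts shows that $z_t(u)$ is the integral of the tent function $\max\{0,1-|\zeta\cdot e_t-u-\frac12|\}$ against the distributional derivative of $\tilde h$ in direction $e_t$. This derivative is carried by the pixel sides, across which the jumps of $\tilde h$ are the components of $\nabla h$. Thus

$$z_t=D_t\nabla h, \tag{8}$$

where the $1\times2$ blocks $D_t(u,j)$ have length at most 1 and vanish if $|j\cdot e_t-u|>3$.

Finally, we measure the data by

$$|h|_t^2=\int_0^1\sin(\pi\omega)\Big|\sum_{u\in\tau_t+\mathbb Z}y_t(u)\exp(-2\pi\mathrm i\omega u)\Big|^2d\omega,\qquad \mathcal D(h)^2=\frac1p\sum_{t=1}^p|h|_t^2 .$$

Parseval's identity gives

$$\|z_t\|\le2|h|_t,\qquad |h|_t\le\|A_th\|. \tag{9}$$

We need two published inequalities.

*Bernstein's inequality* [20, Theorem 1.6]. Let $X_t$ be independent centered $d_1\times d_2$ random matrices with $\|X_t\|\le R$. Suppose that $\sum\mathbb EX_tX_t^T$ and $\sum\mathbb EX_t^TX_t$ have norm at most $V$. Then $\|\sum X_t\|\ge u$ has probability at most $(d_1+d_2)\exp(-u^2/(2V+2Ru/3))$.

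*Bounded sampling inequality* (a special case of [5, Theorem 1.1]). There are absolute constants $c,C>0$ as follows. Let $X_1,\dots,X_p$ be independent copies of a random vector $X\in\mathbb C^d$ whose coordinates have modulus at most 1. Suppose that $2\le\rho\le d$ and $p\ge C\rho\log^3d$. With probability at least $1-2\exp(-cp/\rho)$,

$$\frac1p\sum_t|\langle g,X_t\rangle|^2\ge\frac12\mathbb E|\langle g,X\rangle|^2\quad\text{for all }g\text{ with }\Big(\sum_i|g_i|\Big)^2\le\rho\,\mathbb E|\langle g,X\rangle|^2. \tag{10}$$

In Lemmas 3–6 the hypotheses of Theorem 1 are in force.

**Lemma 3**—*With probability at least $1-N^{-2}$, every image $h$ satisfies $\mathcal D(h)\lesssim\sqrt N\log N\,[h]$.*

**Proof:** Averaging over $\tau_t$ and then over $\theta_t$, and using (7), we get

$$\mathbb E|h|_t^2=\int_{\mathbb R^2}\frac{|\sin(\pi|\xi|)|}{\pi|\xi|}\Phi(\xi)^2|\hat h(\xi)|^2d\xi\le\|\tilde h\|_{L^2}^2=\|h\|^2 .$$

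Also $|h|_t^2\le2N\|h\|^2$. Apply Bernstein's inequality to the matrices of these quadratic forms. Since $p\le N$, with the stated probability

$$\sum_t|h|_t^2\lesssim N\log N\,\|h\|^2\qquad\text{for all }h. \tag{11}$$

Let $h_0=h$, $d_t=H_th_{t-1}$ and $h_t=h_{t-1}-d_t$. By (3), (6) and (9),

$$\sum_t\|d_t\|^2\lesssim[h]^2,\qquad \sum_t|h_{t-1}|_t^2\lesssim N[h]^2 .$$

Each $h-h_{t-1}$ is a sum of $O(\log N)$ vectors $d_I=\sum_{t'\in I}d_{t'}$, where the $I$ are distinct dyadic intervals in $\{1,\dots,p\}$. By Cauchy–Schwarz, the sum of $\|d_I\|^2$ over all such intervals is at most $2p\sum_t\|d_t\|^2$. Therefore (11) gives

$$\sum_t|h-h_{t-1}|_t^2\lesssim\log N\sum_I\sum_t|d_I|_t^2\lesssim pN\log^2N\,[h]^2 .$$

The triangle inequality completes the proof. ∎

**Lemma 4**—*With probability at least $1-N^{-2}$, every image $h$ satisfies*

$$\|h\|\lesssim\mathcal D(h)+p^{-1/2}\log^2N\;TV(h).$$

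**Proof:** Introduce independent auxiliary frequencies $\omega_t$ with density proportional to $1/\omega$ on $[1/(4N),3/4]$. Define $X_t$ by

$$\langle g,X_t\rangle=\tfrac17\sum_{u\in\tau_t+\mathbb Z}(D_tg)(u)\exp(-2\pi\mathrm i\omega_tu).$$

Its coordinates have modulus at most 1. Put $V(h)=\mathbb E|\langle\nabla h,X_t\rangle|^2$. The average of $\langle\nabla h,X_t\rangle$ over $\tau_t$ is $\hat z_t(\omega_t)/7$. On the chosen frequency range, (7) gives $|\hat z_t(\omega)|\gtrsim\omega|\hat h(\omega e_t)|$. By Jensen's inequality and polar coordinates,

$$V(h)\gtrsim\frac1{\log N}\int_{1/(4N)\le|\xi|\le3/4}|\hat h|^2\,d\xi\ \ge\ \frac{3\|h\|^2}{4\log N}. \tag{12}$$

The last step holds because the outer disc contains a period cell of $\hat h$, while $|\hat h|\le N\|h\|$ on the inner disc.

Apply (10) with $\rho$ a small constant multiple of $p/\log^3N$. By Markov's inequality, outside a set of views of probability $N^{-2}$, the event (10) has conditional probability at least $1/2$ with respect to the $\omega_t$. Fix such views, and then any $h$.

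If $2\,TV(h)^2>\rho V(h)$, then (12) gives $\|h\|^2\lesssim p^{-1}\log^4N\;TV(h)^2$. Otherwise (10) applies to $\nabla h$. Taking the expectation over the $\omega_t$ gives

$$\frac{V(h)}4\le\frac1p\sum_t\mathbb E_\omega|\langle\nabla h,X_t\rangle|^2\lesssim\frac{\mathcal D(h)^2}{\log N},$$

because $\sin^2(\pi\omega)/\omega\le\pi\sin(\pi\omega)$. In this case (12) gives $\|h\|\lesssim\mathcal D(h)$. ∎

The next lemma says that one random view provides an unbiased estimate of the gradient.

**Lemma 5**—*There are matrices $P_t$, depending only on view $t$, with $2\times1$ blocks satisfying $|P_t(j,u)|\lesssim(1+|j\cdot e_t-u|)^{-2}$, such that $\mathbb E\,P_tD_t\nabla h=\nabla h$ for every image $h$.*

**Proof:** Choose a real, smooth, even function $\psi$, supported in $|\xi|\le0.9$, whose integer translates sum to 1. For a unit vector $e=(e^{(1)},e^{(2)})$, define $k_e:\mathbb R\to\mathbb R^2$ by

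$$\hat k_e^{(l)}(\omega)=\pi|\omega|\,\frac{\psi(\omega e)}{\Phi(\omega e)}\,\frac{\exp(2\pi\mathrm i\omega e^{(l)})-1}{\exp(2\pi\mathrm i\omega)-1},\qquad l=1,2 .$$

This is $|\omega|$ times a compactly supported function that is smooth uniformly in $e$. Two integrations by parts give $|k_e(u)|\lesssim(1+|u|)^{-2}$.

Put $P_t(j,u)=k_{e_t}(j\cdot e_t-u)$. The average of $(P_tz_t)(j)$ over $\tau_t$ is $(k_{e_t}*z_t)(j\cdot e_t)$. By (7), its further average over $\theta_t$ is

$$\int_{\mathbb R^2}\psi(\xi)\,\widehat{\nabla h}(\xi)\exp(2\pi\mathrm i\,j\cdot\xi)\,d\xi=\nabla h(j).\qquad∎$$

**Lemma 6**—*With probability at least $1-N^{-2}$, every image $h$ satisfies*

$$TV(h)\le\kappa_1\Big(TV(f+h)-TV(f)+C'J\sqrt{N\log N}\;\mathcal D(h)\Big),$$

*where $C'$ is a constant and $1\le\kappa_1\lesssim J^{3/2}N^{1/2}$. If $p\ge LJN^\delta$, one can take $\kappa_1\lesssim J^{1+3/\delta}$.*

**Proof:** We first consider a single batch of $q$ views. All vector fields are indexed by $\Omega^+$, and a subscript $\Gamma$ denotes restriction. Put

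$$w_t(i,j)=(1+|(i-j)\cdot e_t|)^{-2}.$$

By (8) and Lemma 5, the $(i,j)$ blocks of $T_t=P_tD_t$, of $P_tP_t^T$ and of $D_t^TD_t$ have norm $O(w_t(i,j))$. Since $\mathbb Ew_t(i,j)\lesssim(1+|i-j|)^{-1}$, the edge bounds give

$$\sum_{i\in\Gamma}w_t(i,j)\lesssim L,\qquad \mathbb E\sum_{i\in\Gamma}w_t(i,j)\lesssim J. \tag{13}$$

Let $F=\mathbb ET_1-q^{-1}\sum T_t$, with the sum over the batch. Let $\eta=C_1(LJ\log N/q)^{1/2}$ for a large constant $C_1$, and suppose that $\eta\le1/8$. Each of the following holds with probability at least $1-N^{-3}$:

- (a) $q^{-1}\sum_t\sum_{i\in\Gamma}w_t(i,j)\lesssim J$ for all $j\in\Omega^+$;
- (b) $\|F^Tv\|_\infty\le\eta\|v\|_\infty$, for any one fixed $v$ supported in $\Gamma$;
- (c) $\|F_{\Gamma\Gamma}\|\le\eta$.

For (a) and (b), normalize $\|v\|_\infty=1$. By (13), at each $j$ the summands are $O(L)$ and have second moment $O(LJ)$. Bernstein's inequality and a union bound give the claims.

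For (c), the Schur test and (13) show that $(P_tP_t^T)_{\Gamma\Gamma}$ and $(D_t^TD_t)_{\Gamma\Gamma}$ have norm $O(L)$, and that their expectations have norm $O(J)$. Thus $Z=(T_t)_{\Gamma\Gamma}$ has norm $O(L)$, and

$$ZZ^T\preceq O(L)\,(P_tP_t^T)_{\Gamma\Gamma},\qquad Z^TZ\preceq O(L)\,(D_t^TD_t)_{\Gamma\Gamma}.$$

Both second moments are therefore $O(LJ)$, and Bernstein's inequality applies again.

Now form $m=\lceil2\log_2N\rceil$ disjoint batches of $q=\lfloor p/m\rfloor$ views, with matrices $F^1,\dots,F^m$. The hypothesis on $p$ ensures that $\eta\le1/8$, so $\eta^m\le N^{-6}$. Put $R_0=I$ and $R_l=F^1_{\Gamma\Gamma}\cdots F^l_{\Gamma\Gamma}$. Let $\sigma=\nabla f/|\nabla f|$ on $\Gamma$, and let $\sigma_l=R_l^T\sigma$, extended by zero.

The field $\sigma_{l-1}$ is independent of batch $l$. Hence, with probability at least $1-3mN^{-3}$, (a) and (c) hold for all batches and

$$\|\sigma_l\|_\infty\le\|(F^l)^T\sigma_{l-1}\|_\infty\le\eta^l,\qquad 1\le l\le m. \tag{14}$$

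The rest of the proof is deterministic.

Let $g=\nabla h$, and let $g'$ be its part outside $\Gamma$. By Lemma 5, $g=d^l+F^lg$, where $d^l=q^{-1}\sum P_tz_t$ is summed over batch $l$. Substituting these identities into one another gives

$$g_\Gamma=\sum_{l=1}^mR_{l-1}(d^l+F^lg')_\Gamma+R_mg_\Gamma. \tag{15}$$

Put $\Delta=|\Gamma|^{1/2}\max_l\|d^l_\Gamma\|$. By (a) and the Schur test, $q^{-1}\sum(P_tP_t^T)_{\Gamma\Gamma}$ has norm $O(J)$ for each batch. Using (9) and $|\Gamma|\le3NJ$, we obtain

$$\Delta^2\lesssim|\Gamma|\,J\,q^{-1}\sum_{t=1}^p\|z_t\|^2\lesssim J^2N\log N\;\mathcal D(h)^2. \tag{16}$$

By (a) and (13), $\|(F^lv)_\Gamma\|_1\le C_2J\|v\|_1$ for all $v$, with a constant $C_2$. Together with (c), this bounds the norm of $R_l$ with respect to $\|\cdot\|_1$ by $\min\{(C_2J)^l,|\Gamma|^{1/2}\eta^l\}$. For $l=m$ the bound is at most $1/2$. So (15) yields

$$\|g_\Gamma\|_1\le4\Delta+\kappa_0\|g'\|_1,\qquad \kappa_0=2C_2J\sum_{l\ge0}\min\{(C_2J)^l,|\Gamma|^{1/2}\eta^l\}. \tag{17}$$

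We always have $\kappa_0\lesssim J|\Gamma|^{1/2}\lesssim J^{3/2}N^{1/2}\le N^2$. If $p\ge LJN^\delta$, then $\eta\le N^{-\delta/3}$. The terms of the sum with $l\ge3/\delta$ then total $O(1)$, and so $\kappa_0\lesssim J^{1+3/\delta}$.

Pair (15) with $\sigma$ and use (14), followed by (17):

$$|\langle\sigma,g_\Gamma\rangle|\le2\Delta+\tfrac17\|g'\|_1+N^{-6}\|g_\Gamma\|_1\le3\Delta+\tfrac12\|g'\|_1 .$$

Since $TV(f+h)-TV(f)\ge\|g'\|_1+\langle\sigma,g_\Gamma\rangle$, it follows that

$$TV(f+h)-TV(f)+4\Delta\ \ge\ \tfrac12\|g'\|_1+\Delta\ \ge\ \frac{\|g\|_1}{2\kappa_0+4}.$$

With (16), this proves the lemma for $\kappa_1=2\kappa_0+4$. ∎

The last lemma constructs the moiré pattern $w$ in the row space of $A$, together with a nearly invisible wave $h$ that is correlated with it.

**Lemma 7**—*Let $\alpha$ and $p$ be as in Theorem 2, let $0<\delta<8(1-\alpha)$, and put $\vartheta=N^{\alpha-1+\delta/8}$. With probability tending to 1, there are a real image $w=A^T\nu$ and a complex image $h$, both determined by the views, such that*

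$$\|\nu\|\lesssim N^{3/2},\quad \|w\|\lesssim\vartheta^2N,\quad \|h\|_\infty\le1,\quad |\langle h,w\rangle|\gtrsim\vartheta^2N^2, \tag{18}$$

$$\sum_t\langle h,H_th\rangle\lesssim p^2\vartheta^6\log^4N. \tag{19}$$

**Proof:** We have $\vartheta\to0$, $p\vartheta\to\infty$ and $\vartheta^2\ge N^{\delta/4-1}$. With probability tending to 1, each of the intervals

$$[\vartheta,1.05\vartheta],\qquad[1.1\vartheta,1.15\vartheta],\qquad[1.2\vartheta,1.25\vartheta]$$

contains a view angle. Take the first view in each. Since the order of the blocks plays no part in this lemma, we call them views 1, 2 and 3. There are numbers $c_1=1$ and $c_2,c_3=O(1)$ with $\sum c_ie_i=0$.

*The pattern.* Let $\operatorname{saw}(u)$ be $u$ minus the nearest integer, and let $w_i(j)$ be the mean of $\operatorname{saw}(\zeta\cdot e_i-\tau_i)$ over pixel $j$. Multiply each row of $A_i$ by the center $u$ of its strip and add the results. This gives the image $j\mapsto j\cdot e_i-w_i(j)$. The linear parts cancel in the combination with coefficients $c_i$. Hence $w=\sum c_iw_i$ equals $A^T\nu$ with $\|\nu\|\lesssim N^{3/2}$.

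Along a horizontal segment across a pixel, the argument of the sawtooth covers an interval of length $\cos\theta_i$. This falls short of a full period by $d_i=1-\cos\theta_i\asymp\vartheta^2$. Thus $|w_i(j)|\lesssim\vartheta^2$, which gives the bound on $\|w\|$.

*The wave.* Fix a smooth nonzero function $0\le\chi\le1$ supported in $(1/4,3/4)^2$, and put $h(j)=\chi(j/N)\exp(2\pi\mathrm i\,j\cdot e_1)$. Poisson summation gives $\hat h(e_1)\asymp N^2$ and, for every $B$,

$$|\hat h(\xi)|\le C_BN^2\big(1+N\operatorname{dist}(\xi,e_1+\mathbb Z^2)\big)^{-B}. \tag{20}$$

The Fourier series of the sawtooth gives $w_i(j)=\sum_{l\ne0}\mu_{il}\exp(2\pi\mathrm i\,l\,j\cdot e_i)$, where

$$|\mu_{il}|=\frac{|\operatorname{sinc}(l\cos\theta_i)\operatorname{sinc}(l\sin\theta_i)|}{2\pi|l|}\lesssim\frac{\vartheta^2}{|l|}\min\Big\{1,\frac1{|l|\vartheta}\Big\},\qquad|\mu_{11}|\asymp\vartheta^2 .$$

In the expansion $\langle h,w\rangle=\sum c_i\overline{\mu_{il}}\,\hat h(le_i)$, the term $(i,l)=(1,1)$ has modulus $\asymp\vartheta^2N^2$. The terms with $|l|>\vartheta^{-3/2}$ total $O(\vartheta^{5/2}N^2)$.

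For every remaining term, the first coordinate of $le_i-e_1$ equals $d_1-ld_i$ modulo 1. This number is $o(1)$. Its modulus is $\gtrsim\vartheta^2$, because $d_2/d_1$ and $d_3/d_1$ lie in $[1.05,1.6]$. By (20) these terms are *negligible*, by which we mean smaller than any power of $N$. This proves (18).

*Low frequencies.* By (7), all entries of $A_th$ are bounded in modulus by

$$Y_t=\int_{\mathbb R}|\Phi(\omega e_t)|\,|\hat h(\omega e_t)|\,d\omega .$$

We split this integral at $|\omega|=R=1/(4\vartheta)$. Conditionally on the original index of view 1 and on $\theta_1$, the other angles have bounded densities.

For $t\ne1$, the line $\mathbb Re_t$ passes within $N^{\delta/16-1}$ of a given point $\xi$ with probability $O(N^{\delta/16-1}/|\xi|)$. The shortest vector in $e_1+\mathbb Z^2$ has length $\asymp\vartheta$. The sum of $1/|\xi|$ over the points of this set with $|\xi|\le R+1$ is therefore $O(1/\vartheta)$. The probability that any of the lines comes that close to any of these points is

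$$O(pN^{\delta/16-1}/\vartheta)=O(N^{-\delta/16}).$$

Outside this event, (20) makes the low-frequency parts of all $Y_t$, $t\ne1$, negligible.

For $t=1$, the distance from $e_1+(m_1,m_2)$ to $\mathbb Re_1$ is $|m_2\cos\theta_1-m_1\sin\theta_1|$. For nonzero integer vectors of length at most $R+2$, this is $\gtrsim\vartheta$. So only the peak of $\hat h$ at $e_1$ matters. Since sinc is Lipschitz and vanishes at 1,

$$|\Phi(\omega e_1)|\lesssim|\omega-1|\,(|\omega-1|+\vartheta^2).$$

By (20), the low-frequency part of $Y_1$ is $O(N^{-1}+\vartheta^2)=O(\vartheta^2)$.

*High frequencies.* For $|\xi|\ge1$ we have

$$|\Phi(\xi)|\lesssim\frac{\operatorname{dist}(\xi,\mathbb Z^2)}{|\xi|\,(1+|\xi_1|)(1+|\xi_2|)}. \tag{21}$$

By (20), the integral of $\operatorname{dist}(\xi,\mathbb Z^2)|\hat h(\xi)|$ over any unit cell is $O(\vartheta)$. For $t\ne1$, the expectation of the high-frequency part of $Y_t$ is therefore at most a constant times

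$$\int_{|\xi|>R}\frac{|\Phi||\hat h|}{|\xi|}\,d\xi\ \lesssim\ \vartheta\sum_{m\in\mathbb Z^2,\,|m|\ge R/2}\frac{|m|^{-2}}{(1+|m_1|)(1+|m_2|)}\ \lesssim\ \vartheta^3\log N .$$

For $t=1$, put $\xi'=(\omega-1)e_1$. By (20) and (21), the integrand is at most a constant times

$$\frac{\operatorname{dist}(\xi',\mathbb Z^2)+\vartheta}{|\xi'|\,(1+|\xi'_1|)(1+|\xi'_2|)}\;N^2\big(1+N\operatorname{dist}(\xi',\mathbb Z^2)\big)^{-4},$$

which depends on $\theta_1$ only through $\xi'$. Since $\theta_1$ has density $O(1/\vartheta)$, the same calculation gives expectation $O(\vartheta^2\log N)$.

As $\vartheta^2\le p\vartheta^3$, these estimates and Markov's inequality give $\sum_tY_t\lesssim p\vartheta^3\log^2N$ with probability tending to 1.

A strip that meets the support of $\tilde h$ covers an area $\gtrsim N$ of the image and meets $O(N)$ pixels. Its row thus has $\|a^i\|^2\gtrsim N$. Because $W_t$ is diagonal,

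$$(W_t)_{ii}\,\|a^i\|^2\le\|H_t\|\le2. \tag{22}$$

Hence $\langle h,H_th\rangle\lesssim Y_t^2$, and (19) follows. ∎

**Proof. (Theorem 1):** Assume the conclusions of Lemmas 3, 4 and 6. Let $\Lambda$ be a sufficiently large constant times $JN\log^{3/2}N$. Lemmas 3 and 6 give

$$TV(f+h)-TV(f)+\Lambda[h]\ \ge\ TV(h)/\kappa_1+N[h].$$

By Lemmas 3 and 4 and $p\le N$, it follows that

$$\|h\|\le\kappa\big(TV(f+h)-TV(f)+\Lambda[h]\big)\qquad\text{for all }h, \tag{23}$$

where $\kappa$ is a large constant times $\kappa_1p^{-1/2}\log^2N$. If $Ah=0$ then $[h]=0$, so (23) proves (i).

Put $\mu=1/(4N\kappa)$ and $\Theta=\kappa(4N+\Lambda)$. Then $\mu\le1$, $\mu\Theta\ge1$ and $\Theta\ge2$. The two bounds on $\kappa_1$ give $4\Theta^2\le K_0$ for the two stated choices of $K_0$.

Let $h=x^k-f$, $r=\|h\|$, $\ell=\beta_k/(4N)$ and $h'=h-\ell s^k$. We use the subgradient inequality, (23), and $[h]\le[h']+4N\ell$:

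$$\begin{aligned}
\|Qh'\|^2&=\|h'\|^2-[h']^2\\
&\le r^2-2\ell r/\kappa+2\ell\Lambda\big([h']+4N\ell\big)+(4N\ell)^2-[h']^2\\
&\le r^2-2\mu\beta_kr+(\mu\beta_k\Theta)^2 .
\end{aligned}$$

Put $\epsilon=4(1-\gamma)$, so that $\epsilon\le\Theta^{-2}\le1/4$, and put $\rho_k=\mu\beta_k/\epsilon$. We show by induction that $\|x^k-f\|\le\rho_k$. This holds for $k=0$, since $\rho_0\ge\mu\Theta^2\beta_0\ge\beta_0$.

If $r\le\rho_k$, the last display is at most $r^2-2\epsilon\rho_kr+\epsilon\rho_k^2$. This is convex in $r$, and it is at most $(1-\epsilon)\rho_k^2$ at both $r=0$ and $r=\rho_k$. Hence $\|Qh'\|\le(2\gamma-1)\rho_k$, and

$$\|x^{k+1}-f\|\le(2\gamma-1)\rho_k+\|\mathbf Of-f\| .$$

The right side is at most $\rho_{k+1}=\gamma\rho_k$ whenever $\|\mathbf Of-f\|\le\mu\beta_k/4$. In case (ii), $\mathbf Of=f$. In case (iii), the requirement follows from $4/\mu\le4\Theta\le2\sqrt{K_0}$. Since $\rho_k\le\beta_k/(1-\gamma)$, we obtain (4). ∎

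**Proof. (Theorem 2):** We may decrease $\delta$ so that Lemma 7 applies. Let $K=\lfloor N^{8(1-\alpha)-\delta}\rfloor$, and note that $K\le N^4$.

We first show that $K$ sweeps hardly move the wave $h$. For any complex image $x$, (3) gives

$$\begin{aligned}
\|(I-H_t)x-h\|^2&\le\|x-h\|^2-\varepsilon_0\langle x,H_tx\rangle+2\operatorname{Re}\langle h,H_tx\rangle\\
&\le\|x-h\|^2+\varepsilon_0^{-1}\langle h,H_th\rangle .
\end{aligned}$$

Start from $x=h$. Each block occurs at most twice in a sweep, so (19) gives

$$\|Q^Kh-h\|^2\lesssim Kp^2\vartheta^6\log^4N\lesssim N^{2-\delta/4}\log^4N=o(N^2).$$

Let $w^*=(Q^T)^Kw$. By (18),

$$\|w^*\|\le\|w\|\lesssim\vartheta^2N,\qquad \|w^*\|_1\ge|\langle h,w^*\rangle|=|\langle Q^Kh,w\rangle|\gtrsim\vartheta^2N^2 .$$

By Cauchy–Schwarz, there is a constant $c>0$ such that at least $cN^2$ pixels satisfy $|w^*(j)|\ge c\vartheta^2$.

The spots are independent of $w^*$. With probability tending to 1, one of them lies on such a pixel. The number

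$$\langle x^K-f,w\rangle=\langle x^0-f,w^*\rangle$$

is then an affine function of the amount added at that spot, with slope of modulus at least $c\vartheta^2$. That amount is uniform on $[0,1/N]$. Hence, with conditional probability $1-O(N^{-1/2})$,

$$|\langle x^K-f,w\rangle|\ge\vartheta^2N^{-3/2}. \tag{24}$$

To convert this into a bound on the proximity, we need an upper bound on the weights. With probability at least $1-8p/N$, no strip boundary passes within $1/N$ of a corner of the image square. Every strip with a nonzero row then contains a disc of radius $1/(2N)$ centered in the square. Thus $\|a^i\|\gtrsim N^{-2}$, and (22) gives $\|W_t\|\lesssim N^4$.

Fix $k\le K$ and put $d=x^k-f$. Then $\langle x^K-f,w\rangle=\langle d,(Q^T)^{K-k}w\rangle$. Applying the factors one at a time, we can write

$$(Q^T)^{K-k}w=w-\sum_lH_{t_l}w^{(l)},$$

where $w^{(l)}$ is the vector before the $l$th factor is applied. Each block occurs at most $2K$ times, and (6) gives $\sum_l\langle w^{(l)},H_{t_l}w^{(l)}\rangle\le\|w\|^2/\varepsilon_0$. Using $w=A^T\nu$ and Cauchy–Schwarz, we get

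$$|\langle x^K-f,w\rangle|\le\|Ad\|\,\|\nu\|+\Big(\frac{2K}{\varepsilon_0}\sum_t\langle d,H_td\rangle\Big)^{1/2}\|w\|\lesssim\vartheta^2N^5\,Pr(x^k).$$

Comparison with (24) gives $Pr(x^k)\gtrsim N^{-13/2}$ for all $k\le K$, which proves the theorem. ∎

## 3. The superiorization approach

The iteration of Theorem 1 is a superiorized algorithm of the form (2): its directions have norm at most 1, and its step sizes form a geometric sequence, as in [12]. It uses one TV subgradient per sweep. This costs $O(N^2)$ operations, against order $pN^2$ for the sweep. Its parameters depend on the phantom only through upper bounds on $L$, $J$ and $\|x^0-f\|$. If those bounds are wrong, the iteration still converges to a solution of a consistent system, by [17, Theorem 1].

In [17] the subgradient is normalized to unit length. That choice also recovers the phantom, with a weaker guaranteed rate.

**Proposition 8**—*Statement (ii) of Theorem 1 remains true for $v^k=-s^k/\|s^k\|$ (with $v^k=0$ if $s^k=0$), provided that $K_0$ is replaced by $8K_0^{3/2}$.*

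**Proof:** We use the notation of the proof of Theorem 1. Now $1-\gamma\le1/(64\Theta^3)$, so $M=1/(4\Theta(1-\gamma))$ is at least $16\Theta^2$. We show by induction that $\|x^k-f\|\le M\beta_k$, which implies (4). Suppose that $r\le M\beta_k$.

If $\kappa\Lambda[h]\le r/2$, then (23) gives $\langle s^k,h\rangle\ge r/(2\kappa)$. Hence

$$\|x^{k+1}-f\|^2\le r^2-\beta_kr/\Theta+\beta_k^2 .$$

The right side is convex in $r$, and it is at most $(\gamma M\beta_k)^2$ at both $r=0$ and $r=M\beta_k$.

Otherwise $[h]\ge r/(2\Theta)$, and

$$\|x^{k+1}-f\|\le\|Qh\|+\beta_k\le\Big(1-\frac1{8\Theta^2}+\frac1M\Big)M\beta_k\le\gamma M\beta_k.\qquad∎$$

## 4. Results for phantoms with curved edges

Let $F_0$ be a bounded function on the unit square that vanishes near the boundary. Assume that it is locally constant outside a finite union of compact regular $C^2$ arcs with nonvanishing curvature. The arcs may cross or meet at corners. Any phantom made of finitely many ellipses inside the square, such as the Shepp–Logan phantom, is of this kind. Let $f_0(j)=F_0(j/N)$.

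**Corollary 9**—*Fix $1/2<\alpha<1$, $B\ge7$ and $\delta>0$. Let $p=\lceil N^\alpha\rceil$, obtain $f$ by adding spots to $f_0$, and let $b=Af$ and $x^0=0$. Let the weights be any function of the views that satisfies (3). There are a constant $C$, independent of $N$, and deterministic choices of $\beta_0$ and $\gamma$ such that the following hold with probability tending to 1.*

*(i) The superiorized iteration of Theorem 1 converges to $f$, which is the unique constrained minimizer of $TV$. For all $k\ge N^{2-\alpha}\log^CN$, both $\|x^k-f\|$ and $Pr(x^k)$ are below $N^{-B}$.*

*(ii) The unperturbed iteration has $Pr(x^k)\ge N^{-B}$ for all $k\le N^{8(1-\alpha)-\delta}$.*

*Statement (i) also holds without the spots.*

**Proof:** Each edge point of $f_0$ is within distance 1 of an arc dilated by $N$. The dilated arcs have curvature $\asymp1/N$, with constants depending on $F_0$. They therefore meet any strip of width 3 in boundedly many subarcs, each of length $O(\sqrt N)$. Likewise, a disc of radius $r$ contains $O(1+r)$ edge points, and summation over dyadic annuli gives $J=O(\log N)$. Each spot adds at most three edge points. Thus $f$ has edge bounds $L=O(\sqrt N)$ and $J=O(\log N)$.

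Condition on the spots and apply Theorem 1. Since $\alpha>1/2$, formula (5) gives $K_0=N^{2-\alpha}\log^{O(1)}N$. Take $\gamma=1-1/K_0$, and let $\beta_0$ be a large constant times $N$. Then (i) follows from (4) and $\|A\|\le2N$. Statement (ii) is Theorem 2. ∎

The system has $O(N^{1+\alpha})$ equations and $N^2$ unknowns. The ratio of the two stopping times is at least $N^{6-7\alpha-o(1)}$, which is a positive power of $N$ for $\alpha<6/7$. Table 1 lists the bounds.

**Table 1.** Sweeps needed to reach $Pr<N^{-7}$ in the setting of Corollary 9, up to factors $N^{o(1)}$.

| Method | Sweeps | As $\alpha\downarrow1/2$ |
|---|---|---|
| Superiorized, scaled subgradient (Theorem 1) | at most $N^{2-\alpha}$ | $N^{3/2}$ |
| Superiorized, normalized subgradient (Proposition 8) | at most $N^{3-3\alpha/2}$ | $N^{9/4}$ |
| Unperturbed (Theorem 2) | at least $N^{8-8\alpha}$ | $N^4$ |

## 5. Conclusions

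For the strip-integral CT matrix with random views, we showed that summable TV perturbations lead a block-iterative method to the phantom at a linear rate, provided that not too many edge pixels line up. For curved edges, slightly more than $\sqrt N$ views are enough. In the range $N^{1/2}<p<N^{6/7}$, with faint random spots and a sufficiently small tolerance, the same perturbations shorten the computation by a power of $N$. In this regime superiorization attains the constrained optimum and costs less than unperturbed feasibility seeking.

The results are asymptotic, and we do not claim that the exponents are optimal. The tolerance $N^{-7}$ is much smaller than those used in practice. Theorem 1 gives no information for straight edges of length comparable to $N$. Theorem 2 concerns the iterations (1) with diagonal weights and makes no claim about Krylov methods. The experiment in [17] used line integrals, a fixed set of views and an adaptive halving rule for $\beta_k$, so it motivates our theorems but is not an instance of them. Whether that rule has similar guarantees remains open.
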